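# When Do Speculators Fork a DAO? Exact Conditions and a Sharp Threshold under Pro-Rata Redemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when speculators force a fork in Eschenbaum and Greber's repeated-auction model of a decentralized autonomous organization (DAO). Redemption is pro rata, with or without a tax, and speculators account for the randomness of the fork date. We give closed-form necessary and sufficient conditions for the equilibrium fork probability to be one, zero, or in between. We then let the horizon, the treasury and the players' patience grow with the number of shares. If either the forking threshold or the treasury per share exceeds an explicit constant, the fork probability tends exponentially fast to one below a critical curve and to zero above it. The curve is the same for all equilibria and is defined by a deterministic problem in the primitives. Counting expected speculator wins can overstate the critical threshold by an arbitrarily large factor.

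## 1 Introduction

Many DAOs protect minorities by letting a large enough group leave with its share of the treasury. When new shares are sold at auction, outsiders can buy them for the sole purpose of assembling such a group. A designer therefore needs to know which combinations of treasury and forking threshold are safe.

Eschenbaum and Greber [6] model this problem for the Nouns DAO. Their main result [6, Proposition 1] distinguishes equilibria in which a fork is guaranteed (Type I), expected (Type II), or not expected (Type III). They point out two limitations. Their Type I condition is only sufficient, and the other two conditions are written in terms of equilibrium bids rather than primitives. Those two conditions also concern the expected number of speculator wins, which does not determine the probability of a fork.

In this paper we study that probability directly, for pro-rata redemption with or without a tax. Proposition 1 gives closed-form conditions for it to equal one or zero, valid for every parameter value and every equilibrium. Almost everything short of a certain fork turns out to be intermediate, as long as the horizon permits a fork at all.

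Proposition 2 resolves this intermediate range for large DAOs, provided the forking threshold or the treasury per share exceeds an explicit constant. A single monotone curve separates forks that are almost certain from forks that are exponentially unlikely. Proposition 3 bounds the curve and shows that a count of expected wins can miss it by an unbounded factor. The reason is that a speculator who doubts the fork bids less, which gives earlier speculators more reason to doubt it.

Speculation in auctions is usually studied through resale, as in Garratt and Tröger [7]. Our problem is closer to all-or-nothing crowdfunding. Alaei, Malekian and Mostagir [1] introduce random walks whose steps depend on their own probability of success, and they prove that campaign outcomes are bimodal; see also Ellman and Fabi [5]. That bimodality is the closest antecedent of Proposition 2. Here prices are set at auction and feed back into the prize, the target moves, and an additional win can hurt earlier speculators by bringing the fork too soon.

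Our proof adapts several ideas from analysis. These are the upper and lower limits of monotone schemes used by Barles and Souganidis [4], Giga's tests on level sets of solutions with shocks [8], and Weinberger's definition of spreading speeds through a monotone recursion [10]. That a nonconservative recursion can select its own shock speed is known from Hou and LeFloch [9].

Section 2 states the model and Section 3 introduces the tools. Section 4 contains the main results, Section 5 gives two extensions, and Section 6 concludes. The proofs are in the appendix.

## 2 Model Setup

Initially there are $N$ shares ("nouns"), all held by regular members ("nouners"), and a treasury $S_0\ge0$. In each period $k=1,\dots,T$, one new noun is sold in an English auction among $n\ge2$ nouners and one new speculator ("arbitrageur").

Nouners' values are independent draws from $F$, which has a positive continuous density $f$ on $[0,\bar v]$. As in [6, Lemma 1], nouners bid their values. Let $Y$ and $Z$ be the highest and second-highest of these values, and put $G=F^n$ and $\mu=\mathbb E Y$.

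The arbitrageur chooses a cutoff $b$. The outcome of the auction is
$$\xi(b)=\big(\mathbf 1\{Y\le b\},\ \min\{Y,\max\{Z,b\}\}\big),$$
which records whether she wins and the price. It is added to the state $(A,S)$, where $A$ counts the nouns held by arbitrageurs and $A_0=0$. Both coordinates of $\xi(b)$ are nondecreasing in $b$. We write $\mathbb E\xi(b)=(G(b),P(b))$ and note that $P'=nF^{n-1}(1-F)\in[0,1/2]$.

A fork occurs at the first date $\tau\le T$ with $A_\tau\ge\kappa(N+\tau)$, where $\kappa\in(0,1)$, and it ends the game. Each arbitrageur's noun is then redeemed for $cS_\tau/(N+\tau)$. The cases $c=1$ and $c\in(0,1)$ are Mechanisms 1 and 2 of [6]. Without a fork, the noun is worthless to her. The discount factor is $\delta\in(0,1)$.

A history $h$ is a sequence of outcomes in $\{0,1\}\times[0,\bar v]$ that does not continue past a fork or past $T$. At a history of date $k$, a noun is worth
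$$V(h)=\mathbb E\Big[\delta^{\tau-k}\frac{cS_\tau}{N+\tau}\,\mathbf 1\{\text{a fork occurs}\}\ \Big|\ h\Big]$$
to an arbitrageur. Winning the next auction at price $y$ is worth $W_h(y)=V(h,(1,y))$.

For a bounded Borel function $W\ge0$, call $b\in[0,\bar v]$ *optimal for* $W$ if it maximizes
$$J_W(b)=\int_0^b\big(W(y)-y\big)\,dG(y).$$
Let $\beta(W)$ be the largest optimal bid. An *equilibrium* is a measurable, possibly randomized, bidding rule that is optimal for $W_h$ at every nonterminal history. Backward induction with $\beta$ shows that one exists. We write $\pi$ for the equilibrium probability of a fork.

The game is that of [6], but we evaluate payoffs differently. In [6] a noun is valued at an expected redemption date. We average over the random date, including the event of no fork, and we condition on the winning price.

## 3 Preliminaries

We first record how bids respond to continuation values.

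**Lemma 1** (Bids).

1. If $W\le W'$, then $\beta(W)\le\beta(W')$.
2. For each $\lambda>1$ there is a constant $C_\lambda$ with the following property. If $W'\ge\lambda W-\varepsilon$ with $\varepsilon\ge0$, and $b,b'$ are optimal for $W,W'$, then $b\le\max\{b',C_\lambda\varepsilon\}$.

Next we measure how fast arbitrageurs can advance when they are unsure of success. Fix weights $\nu\in\mathbb R_+^2$ and prizes $w=(w_1,w_2)$ with $0\le w_1\le w_2$. Consider $j$ undiscounted auctions after which a noun pays $w_2$ if the sum of the $\nu\cdot\xi$ has reached $d$, and $w_1$ otherwise. The success probability $\Pi_j=\Pi_j^w$ is defined by $\Pi_0(d)=\mathbf 1\{d\le0\}$ and
$$
\begin{aligned}
b_j(d)&=\beta\big(y\mapsto w_1+(w_2-w_1)\Pi_j(d-\nu_1-\nu_2y)\big),\\
\Pi_{j+1}(d)&=\mathbb E\,\Pi_j\big(d-\nu\cdot\xi(b_j(d))\big).
\end{aligned}\tag{1}
$$
Put $d_j(w)=\sup\{d:\Pi^w_j(d)\ge1/2\}$ and write $w+\varepsilon=(w_1+\varepsilon,w_2+\varepsilon)$. The *speed* is
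$$\sigma(w,\nu)=\inf_{\varepsilon>0}\ \limsup_{j\to\infty}\frac{d_j(w+\varepsilon)}{j}.$$
This function depends only on $F$ and $n$.

**Lemma 2** (Speed).

1. The speed is nondecreasing and upper semicontinuous in $w$. In $\nu$ it is nondecreasing, positively homogeneous, and Lipschitz uniformly in $w$. Moreover, $\sigma((b,b),\nu)=\nu_1G(b)+\nu_2P(b)$.
2. If $\sigma'>\sigma(w,\nu)$, then $\Pi_j^{w+\varepsilon}(\sigma'j)$ decays exponentially in $j$ for some $\varepsilon>0$.
3. If $\lambda>1$, then $\sigma(w,\nu)\le\liminf_j d_j(\lambda w)/j$. If also $\sigma'<\sigma(w,\nu)$, then $1-\Pi_j^{\lambda w}(\sigma'j)$ decays exponentially in $j$.

Part 3 allows $w_1=0$. This is essential, because an arbitrageur receives nothing when the fork fails.

## 4 Main Results

Call an equilibrium Type I if $\pi=1$, Type II if $0<\pi<1$, and Type III if $\pi=0$. Define
$$m=\Big\lceil\frac{\kappa N}{1-\kappa}\Big\rceil,\qquad m'=\Big\lceil\frac{\kappa N+1}{1-\kappa}\Big\rceil,$$
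$$S^{\rm I}=\max\Big\{\frac{\bar v(N+m)}{c},\ \frac{\bar v(N+m)}{c\,\delta^{m-1}}-(m-1)\mu\Big\}-\bar v .$$
The earliest possible fork date is $m$, and it becomes $m'$ if one auction is lost.

**Proposition 1** (Equilibrium Types). Under pro-rata redemption with $c\in(0,1]$, an equilibrium is

- of Type I if and only if $T\ge m$ and $S_0\ge S^{\rm I}$, in which case the fork occurs at date $m$;
- of Type III if and only if $T<m$, or $S_0=0$ and $T<m'$;
- of Type II in all other cases.

Thus all equilibria have the same type. Unlike the sufficient condition in [6], the Type I cutoff does not grow with the horizon. Take $\kappa=0.2$, $c=1$ and the simulation parameters of [6]: $N=10$, $T=30$, $\delta=0.95$, and two nouners with uniform values on $[0,1]$. Then $S^{\rm I}\approx12.1$. The condition in [6], evaluated at the share $1/(N+m)$, asks for about $57.5$.

Proposition 1 also shows that a DAO with a positive treasury and $T\ge m$ is never perfectly safe. What matters is the size of $\pi$. Fix $F,n,c,\kappa$, and consider a *large-DAO sequence*, meaning games with $N\to\infty$ and
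$$T/N\to\theta-1>0,\qquad N(1-\delta)\to r\in[0,\infty),\qquad S_0/N\to s_0\in[0,\infty).$$
A history of date $k$ has the rescaled position $x(h)=(1+k/N,\,A/N,\,S/N)$. The limits of these positions form the compact set
$$\Omega=\{(t,a,s):\ 1\le t\le\theta,\ \ 0\le a\le\min\{t-1,\kappa t\},\ \ 0\le s-s_0\le\bar v(t-1)\}.$$
Put $\rho(t)=e^{r(t-1)}$. The discounted book value of a noun at $x=(t,a,s)$ is $R(x)=cs/(t\rho(t))$.

**Definition.** A *fork profile* for $(\kappa,s_0)$ is an upper semicontinuous function $u:\Omega\to[0,\infty)$ with two properties.

- **(a)** We have $u\le R$, and $u=0$ wherever $a+\theta-t<\kappa\theta$.
- **(b)** Suppose that $a<\kappa t$ and $0<\ell\le u(x)$. Suppose that a $C^1$ function $\varphi$ attains its minimum over $\{u\ge\ell\}$ at $x$, with $\nu=(\varphi_a,\varphi_s)(x)\ge0$. Then
$$\varphi_t(x)+\sigma\big(\rho(t)(\ell,u(x)),\nu\big)\ge0.\tag{2}$$

Condition (b) says that the set of states where a noun is worth at least $\ell$ never recedes faster than arbitrageurs can follow it. Call $(\kappa,s_0)$ *viable* if it has a fork profile with $u(1,0,s_0)>0$. Define
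$$\kappa^*(s_0)=\sup\{\kappa:\ (\kappa,s')\text{ is viable for some }s'\in[0,s_0)\},$$
with $\sup\emptyset=0$. This nondecreasing function depends only on $F,n,c,r,\theta$. We write $\kappa^*(s_0+)$ for its right limit.

Finally, let $w^\circ$ and $s^\circ$ be the unique solutions of
$$w^\circ=cP(w^\circ),\qquad s^\circ(1/\theta+r)=P(cs^\circ/\theta),$$
and put $\kappa^\circ=G(w^\circ)$. We will assume that
$$\kappa>\kappa^\circ\quad\text{or}\quad s_0>s^\circ.\tag{H}$$

**Proposition 2** (Sharp Threshold). Take a large-DAO sequence satisfying (H), and any equilibrium of each game.

1. If $\kappa<\kappa^*(s_0)$, then $1-\pi$ decays exponentially in $N$.
2. If $\kappa>\kappa^*(s_0+)$, then $\pi$ decays exponentially in $N$.

The two cutoffs coincide for all but countably many $s_0$. Under (H), the outcome is therefore determined everywhere off one monotone curve in the plane of treasuries and thresholds.

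Condition (H) ensures that, in the limit, a noun is never worth more than its current book value. With two nouners and uniform values on $[0,1]$, we have $P(b)=\frac13+b^2-\frac23b^3$. Then $\kappa^\circ=1/4$ without a tax, and $\kappa^\circ\approx0.094$ with a 25% tax. Above these thresholds every treasury is covered. For $c=1$, $r=1/2$ and $\theta=4$, the ratios in the simulations of [6], every threshold is covered once $s_0>s^\circ\approx0.46$.

To locate the curve, put $\sigma_0(b)=\sigma((0,b),(1,0))$ and
$$w_-=\frac{cs_0}{\theta\rho(\theta)},\qquad w_+=c\max\Big\{s_0,\frac{s_0+\bar v(\theta-1)}{\theta}\Big\}.$$

**Proposition 3** (Location of the Threshold). For $s_0>0$ and every $b\in(0,w_-)$,
$$(1-1/\theta)\,\sigma_0(b)\le\kappa^*(s_0)\le\kappa^*(s_0+)\le(1-1/\theta)\,\sigma_0(w_+).\tag{3}$$
For $0<b<\bar v$,
$$\int_0^1G(by)\,dy\le\sigma_0(b)<G(b).\tag{4}$$
If in addition $F$ is uniform, then
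$$\sigma_0(b)\le\Big(1+\frac{\ln(n+1)}{|\ln(1-G(b))|}\Big)^{-1}.\tag{5}$$

In particular, $\kappa^*(s_0)/(\theta-1)\to\sigma_0(cs_0)$ as $\theta\downarrow1$, whenever $\sigma_0$ is continuous at $cs_0$.

We can now assess the count of expected wins that underlies the Type II condition in [6]. Arbitrageurs who take the fork for granted value a noun at no less than $w_-$ in the limit. Their expected wins therefore pass the threshold whenever $\kappa<(1-1/\theta)G(w_-)$.

Take uniform values on $[0,1]$, $c=1$ and $s_0=2^{-1/n}$. Since $s_0>\mu\ge P$, condition (H) holds for $\theta$ near one. As $\theta\downarrow1$, we have $G(w_-)\to1/2$, while the bound (5) at $w_+$ tends to $1/(1+\log_2(n+1))$. In this limit, the count overstates the critical threshold by a factor of at least
$$\frac{1+\log_2(n+1)}{2}.$$
This exceeds one for every $n\ge2$ and is unbounded in $n$. Throughout the gap, the count predicts a fork whose equilibrium probability is exponentially small.

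## 5 Extensions

### 5.1 Time Delay

Suppose redemptions vest for $\Delta$ periods. This replaces $c$ by $c\delta^\Delta$, so Proposition 1 gives a necessary and sufficient version of the Type I condition in [6, Corollary 3].

The proof of Proposition 2 uses the share only through the limit $R$ of terminal values. It therefore applies with $ce^{-r\bar\Delta}$ in place of $c$ when $\Delta/N\to\bar\Delta$. Since $\kappa^\circ\le G(c\mu)$, a large enough tax makes (H) hold for any given $\kappa$ and all treasuries. When $r>0$, so does a long enough delay.

### 5.2 Atomic Exit

If $\kappa\le1/(N+T)$, the first arbitrageur to win exits at once. Then $m=1$, and Proposition 1 shows that an exit by date $T$ is certain exactly when $S_0\ge\bar v\,((N+1)/c-1)$.

## 6 Conclusion

Under pro-rata redemption, closed-form conditions decide whether a fork is certain, possible or impossible. In large DAOs satisfying (H), a possible fork is either almost certain or exponentially unlikely, except on one curve that does not depend on the equilibrium.

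We have characterized and bounded this curve, but we have no closed form for it. We also leave open the behavior on the curve, the contribution-based mechanisms of [6], and the large-DAO limit when both $\kappa\le\kappa^\circ$ and $s_0\le s^\circ$. In that last region, speculators may prefer to postpone the fork while the treasury grows.

## Appendix A. Proofs

We use Azuma's inequality [2] in its maximal form. A submartingale whose increments are bounded by $L$ in absolute value falls by $\Delta$ or more below its starting value within $j$ steps with probability at most $\exp(-\Delta^2/(2jL^2))$.

### A.1 Proof of Lemma 1

Part 1 holds because $J_{W'}-J_W$ is nondecreasing.

For part 2, suppose $b'<b$. Let bars denote averages over $(b',b]$ with respect to $G$. Optimality gives $\overline W\ge\bar y\ge\overline{W'}$. Hence $\bar y\ge\lambda\bar y-\varepsilon$, that is, $\bar y\le\varepsilon/(\lambda-1)$. On the other hand,
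$$\bar y\ge\mathbb E[Y\mid Y\le b]\ge\frac b2\cdot\frac{\min f}{\min f+\max f}.\qquad\square$$

### A.2 Proof of Lemma 2

The case $\nu=0$ is trivial, so let $L=\nu_1+\nu_2\bar v>0$.

*Step 1: monotonicity.* By induction in (1) and Lemma 1, $\Pi_j^w(d)$ and $b_j(d)$ are nonincreasing in $d$ and nondecreasing in $w$. Since $\xi\ge0$, we also have $\Pi_{j+1}\ge\Pi_j$. Clearly $0\le d_j\le Lj$.

Suppose that $\nu'\cdot z\le\nu\cdot z+\eta$ for all $z\in[0,1]\times[0,\bar v]$. The same induction shows that $\Pi_j(d+j\eta)$ computed with $\nu'$ is at most $\Pi_j(d)$ computed with $\nu$. This gives monotonicity and the Lipschitz bound in $\nu$.

Homogeneity follows by rescaling $d$, and upper semicontinuity follows from monotonicity and the infimum over $\varepsilon$. If $w_1=w_2=b$, the bid is always $\min\{b,\bar v\}$, and the law of large numbers gives the stated speed. This proves part 1.

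*Step 2: concentration.* Consider the chain that moves from $d$ to $d-\nu\cdot\xi(b_i(d))$ for $i=j-1,\dots,0$. It ends in $(-\infty,0]$ with probability $\Pi_j(d)$.

Run independent copies from $d$ and $d-\Delta$. While the second copy is no higher than the first, its bid is at least as large. So the first minus the second, stopped on becoming negative, is a submartingale that starts at $\Delta$ and has increments bounded by $L$. It becomes negative if the first copy succeeds and the second fails. Thus
$$\Pi_j(d)\big(1-\Pi_j(d-\Delta)\big)\le e^{-\Delta^2/(2jL^2)}.$$
Letting one of the two arguments approach $d_j$, we obtain for all $w$ and $\Delta>0$
$$\max\{\Pi_j(d_j+\Delta),\ 1-\Pi_j(d_j-\Delta)\}\le2e^{-\Delta^2/(2jL^2)}.\tag{6}$$
This proves part 2. It also reduces part 3 to its first assertion.

*Step 3: passing to longer horizons.* Let $e_j=2\exp(-j^{1/3}/(2L^2))$. For $\varepsilon>0$ and an integer $k\ge1$, put
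$$w'=w+\varepsilon,\qquad w''=w'+(w_2-w_1)ke_j,\qquad D=d_j(w'')+j^{2/3}.$$
We claim that, for $0\le q<k$ and $0\le i\le j$,
$$\Pi^{w'}_{qj+i}(d)\le\Pi_i^{w''}(d-qD)+qe_j\quad\text{for all }d.$$
This is clear for $q=i=0$. If it holds at $(q,i)$, the choice of $w''$ makes the continuation value in (1) on the left no larger than the one on the right. The bids are then ordered, so the claim holds at $(q,i+1)$. By (6), $\Pi_j^{w''}(d)\le\Pi_0(d-D)+e_j$, which takes us from $(q,j)$ to $(q+1,0)$.

It follows that $\Pi_{kj}^{w'}(d)\le\mathbf 1\{d\le kD\}+ke_j$. If $ke_j<1/2$, then $d_J(w')\le kD$ for all $J\le kj$.

Write $g_j(\varepsilon)=d_j(w+\varepsilon)/j$. For large $j$ and $j^2\le J\le j^4$, take $k=\lceil J/j\rceil$. This gives
$$g_J(\varepsilon)\le g_j(\varepsilon+Cj^3e_j)+Cj^{-1/3},$$
with $C$ independent of $j,J,\varepsilon$. Any $J\ge j^2$ is reached by chaining this inequality along $j,j^2,j^4,\dots$. For large $j$, the errors in the argument sum to at most $j^{-2}$, and the other errors sum to $o(1)$. Therefore, as $j\to\infty$,
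$$\sigma(w,\nu)\le\limsup_Jg_J(j^{-2})\le g_j(2j^{-2})+o(1).\tag{7}$$

*Step 4: removing the additive bonus.* Let $\varepsilon=2j^{-2}$ and $C_0=2\lambda C_\lambda$. Since $n\ge2$, there is a constant $C_1\ge\nu_2C_0$, independent of $j$, with $G(C_0\varepsilon)\le C_1\varepsilon^2$. We claim that, for large $j$ and all $i\le j$,
$$\Pi_i^{w+\varepsilon}(d+iC_1\varepsilon)\le\Pi_i^{\lambda w}(d)+iC_1\varepsilon^2\quad\text{for all }d.\tag{8}$$

Assume (8) for some $i<j$. Let $W,b$ be the continuation value and bid in (1) for $w+\varepsilon$ at $d+(i+1)C_1\varepsilon$. Let $W',b'$ be those for $\lambda w$ at $d$. Since $j\varepsilon\to0$, (8) gives $W'\ge\lambda W-2\lambda\varepsilon$. Lemma 1 then gives $b\le\max\{b',C_0\varepsilon\}$.

Outside the event $\{Y\le C_0\varepsilon\}$, we thus have $\nu\cdot\xi(b)\le\nu\cdot\xi(b')+C_1\varepsilon$. That event has probability at most $C_1\varepsilon^2$, so taking expectations in (1) proves (8) for $i+1$.

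Now (8) at $i=j$ and (6) give $d_j(w+\varepsilon)\le d_j(\lambda w)+O(\sqrt j)$. Together with (7), this proves part 3. $\square$

### A.3 Proof of Proposition 1

At a nonterminal history of date $k$, let $q\ge1$ be the number of consecutive wins needed to reach the threshold. A win lowers $q$ by one. A loss does not lower $q$ and cannot trigger a fork.

*Type I.* Call the history *secure* if $k+q\le T$ and
$$\delta^ic\,(S+\bar v+i\mu)\ge\bar v(N+k+q)\qquad\text{for }i=0,\dots,q-1.\tag{9}$$
The lower bound that (9) places on $S$ is convex in $i$, so only $i=0$ and $i=q-1$ matter. Hence the initial history is secure exactly when $T\ge m$ and $S_0\ge S^{\rm I}$.

We first show, by induction on $q$, that from a secure history arbitrageurs bid $\bar v$ until the fork. Every winning successor is secure or forked, so
$$W_h(y)=\delta^{q-1}\frac{c\,(S+y+(q-1)\mu)}{N+k+q}.\tag{10}$$
The function $W_h(y)-y$ is strictly decreasing, and by (9) it is nonnegative at $\bar v$. So $\bar v$ is the unique optimal bid.

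Conversely, we show by backward induction on the date that a nonterminal history with conditional fork probability one is secure. Almost every successor also has fork probability one, so it is secure or forked. There are two cases.

Suppose the arbitrageur loses with positive probability. Then some losing successor is secure. It has $q'\ge q$ and $S'\le S+\bar v$, so $k+q\le T$. For $i<q$,
$$\delta^ic\,(S+\bar v+i\mu)\ge\bar v(N+k+1+q')-\bar v\ge\bar v(N+k+q),$$
which is (9).

Otherwise she bids $\bar v$ almost surely, and the winning successor is secure or forked for almost every price $y$. Letting $y\downarrow0$ gives $k+q\le T$ and (9) for $i\le q-2$. Formula (10) holds almost everywhere, so the optimality of $\bar v$ gives (9) for $i=q-1$.

*Type III.* If $T<m$, no fork is feasible.

Fix $\underline S>0$. Put $\omega_0=\min\{\bar v,c\underline S/(N+T)\}$ and $\omega_q=\delta G(\omega_{q-1})\omega_{q-1}>0$. We claim that $V\ge\omega_q$ at every history with $S\ge\underline S$ and $k+q\le T$, where $q=0$ denotes a fork. Indeed, by induction $W_h\ge\omega_{q-1}$, so every optimal bid is at least $\omega_{q-1}$, and the claim follows.

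Thus $\pi>0$ if $S_0>0$ and $T\ge m$. If $S_0=0$ and $T\ge m'$, the claim applies after the first auction, whose price is almost surely positive. So again $\pi>0$.

Finally, let $S_0=0$ and $m\le T<m'$. A fork requires winning all of the first $m$ auctions, at prices $p_1,\dots,p_m$. On that event, the arbitrageurs' total discounted payoff is
$$\frac{cm}{N+m}\,\delta^m\sum_ip_i-\sum_i\delta^ip_i,$$
which is almost surely negative. Off that event it is at most zero. Each arbitrageur can secure zero by bidding zero, so the expected total is nonnegative. Hence $\pi=0$. $\square$

### A.4 Proof of Proposition 2

For a history of date $k$, put $U(h)=\delta^kV(h)$. At a nonterminal history, $U$ equals the expectation of $U$ at the successor. At forked histories, $U(h)=R(x(h))+o(1)$ uniformly. In particular, $U$ is bounded uniformly in $N$.

Following [3, 4], for $x\in\Omega$ let $\bar u(x)$ and $\underline u(x)$ be the largest and smallest limits of $U(h_N)$ over all subsequences and histories with $x(h_N)\to x$. These functions are upper and lower semicontinuous, respectively. We will show that $\bar u$ is a fork profile under (H), and that every fork profile lies below the $\underline u$ of a slightly more favorable game.

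**Lemma 3** (Limit Inequalities).

1. We have $\bar u=0$ where $a+\theta-t<\kappa\theta$, and $\bar u\le R$ where $t=\theta$. The function $\bar u$ satisfies (b). It also satisfies (b) at points with $a=\kappa t$, provided $\ell>R(x)$.
2. Suppose that $t<\theta$ and $\underline u(x)\le\ell<R(x)$. Suppose that a $C^1$ function $\varphi$ attains its maximum over $\{\underline u\le\ell\}$ at $x$, with $\nu=(\varphi_a,\varphi_s)(x)\ge0$. Then, for every $\lambda>1$,
$$\varphi_t(x)+\sigma\big(\lambda^{-1}\rho(t)(\underline u(x),\ell),\nu\big)\le0.$$

*Proof of part 1.* A fork from date $k$ requires $A+T-k\ge\kappa(N+T)$, which gives the first assertion. Near a point with $t=\theta$ only $o(N)$ periods remain, which gives the second. In both cases of (b) we therefore have $t<\theta$.

Put $w=\rho(t)(\ell,\bar u(x))$. Suppose (2) fails, and choose $\sigma'$ with $\sigma(w,\nu)<\sigma'<-\varphi_t(x)$. Take $\varepsilon$ from Lemma 2(2). Adding $|\cdot-x|^2$ to $\varphi$, we may assume that its minimum is strict.

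Along a subsequence, there are histories $h_N^\circ$ with $x(h_N^\circ)\to x$ and $U(h_N^\circ)\ge\ell-\varepsilon_N$, where $1/N\le\varepsilon_N\to0$. Write $t(h)$ for the first coordinate of $x(h)$, and let
$$\mathcal H_N=\{h:\ U(h)\ge\ell-\varepsilon_Nt(h)\}.$$
This set contains $h_N^\circ$. Let $h_N\in\mathcal H_N$ minimize $\varphi(x(h))$ over $\mathcal H_N$ to within $1/N$. Every limit point of $x(h_N)$ lies in $\{\bar u\ge\ell\}$ and minimizes $\varphi$ there. So $x(h_N)\to x$.

Let $j=\lfloor\sqrt N\rfloor$, and put
$$\ell_1=\ell-\varepsilon_N\big(t(h_N)+j/N\big),\qquad\ell_2=\bar u(x)+\frac{\varepsilon}{2\rho(t)}.$$
Consider the continuations $h$ of $h_N$ by at most $j$ periods, and let $z(h)$ be the increase in $(A,S)$ since $h_N$. For large $N$, three facts hold.

- All these continuations have $U\le\ell_2$, by the definition of $\bar u$.
- Forked continuations have $U\le\ell_1$. There are none if $a<\kappa t$, and otherwise $\ell>R(x)$.
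- A continuation by exactly $j$ periods with $\nu\cdot z(h)<\sigma'j$ has $U<\ell_1$. It lies outside $\mathcal H_N$, because
$$N\big[\varphi(x(h))-\varphi(x(h_N))\big]=j\varphi_t(x)+\nu\cdot z(h)+o(j)<-1.$$

We claim that every continuation by $j-i$ periods satisfies
$$U(h)\le\ell_1+(\ell_2-\ell_1)\,\Pi_i^{w+\varepsilon}\big(\sigma'j-\nu\cdot z(h)\big).\tag{11}$$
The three facts cover $i=0$ and all forked histories. For the inductive step, note that $\delta^{-k}(\ell_1,\ell_2)\le w+\varepsilon$ at all dates $k$ involved. By (11) for the successors, $W_h$ is at most the corresponding continuation value in (1). By Lemma 1, the equilibrium bid is at most the bid in (1). The right side of (11) is nondecreasing in $z$, so taking expectations completes the step.

At $h_N$, inequality (11) gives $\varepsilon_Nj/N\le(\ell_2-\ell_1)\Pi_j^{w+\varepsilon}(\sigma'j)$. The left side is at least $N^{-2}$, and the right side decays exponentially in $\sqrt N$. This is a contradiction.

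*Proof of part 2.* Put $w=\lambda^{-1}\rho(t)(\underline u(x),\ell)$ and $\lambda'=\lambda^{1/4}$. Suppose that $-\varphi_t(x)<\sigma'<\sigma(w,\nu)$. Make the maximum strict, and choose $1/N\le\varepsilon_N\to0$ so that some histories converging to $x$ have $U\le\ell+\varepsilon_N$.

Let $h_N$ maximize $\varphi(x(h))$ to within $1/N$ over $\{h:U(h)\le\ell+\varepsilon_Nt(h)\}$. As before, $x(h_N)\to x$. With $j=\lfloor\sqrt N\rfloor$, put
$$\ell_1=\underline u(x)/\lambda',\qquad\ell_2=\ell+\varepsilon_N\big(t(h_N)+j/N\big).$$
For large $N$, all continuations by at most $j$ periods have $U\ge\ell_1$. Forked ones have $U\ge\ell_2$, since $\ell<R(x)$. Those of length $j$ with $\nu\cdot z(h)\ge\sigma'j$ raise $N\varphi$ by more than one, and so have $U>\ell_2$.

Moreover, $\delta^{-k}(\ell_1,\ell_2)\ge\lambda'\cdot\lambda'w$ at all dates involved. We repeat the induction, now bounding the equilibrium bid from below by Lemma 1(2) with $\varepsilon=0$. This gives
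$$U(h)\ge\ell_1+(\ell_2-\ell_1)\,\Pi_i^{\lambda'w}\big(\sigma'j-\nu\cdot z(h)\big).$$
At $h_N$ we obtain $\varepsilon_Nj/N\le(\ell_2-\ell_1)(1-\Pi_j^{\lambda'w}(\sigma'j))$. This contradicts Lemma 2(3). $\square$

**Lemma 4** (Book Value). Under (H), $\bar u\le R$. Hence $\bar u$ is a fork profile.

*Proof.* Write $B=cs/t$ and $D=\kappa t-a\ge0$. If $s_0>s^\circ$, let $\chi=0$. Otherwise $\kappa>\kappa^\circ$, and we choose a smooth nonincreasing $\chi\ge0$ that equals $\bar v/(\kappa-\kappa^\circ)$ on $(-\infty,w^\circ]$ and vanishes wherever $G\ge\kappa$. Put
$$\psi=B-\chi(B)D.$$
Then $\psi\le B$, with equality when $a=\kappa t$. Also $\psi_a,\psi_s\ge0$ on $\Omega$.

Suppose that $\bar u(x^\circ)>R(x^\circ)$. For $M>0$, let $x$ maximize $e^{Mt}(\bar u-\psi/\rho)$ over the compact set $\{\bar u\ge\bar u(x^\circ)\}$. Call the maximum $\Lambda>0$. Then $\varphi=\psi/\rho+\Lambda e^{-Mt}$ attains its minimum over $\{\bar u\ge\bar u(x)\}$ at $x$. If $a=\kappa t$, then $\bar u(x)>R(x)$. So Lemma 3(1) applies with $\ell=\bar u(x)$.

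Put $E=\rho(t)\Lambda e^{-Mt}>0$ and $b=\rho(t)\bar u(x)=\psi+E$. Multiplying (2) by $\rho(t)$ and using Lemma 2(1), we get
$$0\le-ME-r\psi+\big(1-\chi'(B)D\big)\frac{cP(b)-B}{t}+\chi(B)\big(G(b)-\kappa\big).\tag{12}$$
We have $b\le B+E$, and $G$ and $P$ are nondecreasing and Lipschitz. So we may replace $b$ by $B$ in (12) at a cost of $CE$, with $C$ independent of $M$. We now bound the last three terms after this replacement.

If $s_0>s^\circ$, they sum to $(cP(B)-B-rcs)/t$. This is negative, because $B\ge cs_0/\theta$, $s\ge s_0$, and $B-cP(B)$ is increasing.

In the other case, $-r\psi\le rE$ because $b\ge0$. For $B\ge w^\circ$, the remaining two terms are both nonpositive. For $B<w^\circ$, their sum is at most $\bar v-\chi(B)(\kappa-\kappa^\circ)=0$.

In both cases $0\le(C+r-M)E$, which is false for large $M$. $\square$

**Lemma 5** (Comparison). Let $u$ be a fork profile for $(\kappa,s_0)$ on $\Omega$. Let $\underline u$ on $\Omega'$ be the lower limit of a sequence with parameters $(\kappa',s_0')$, and let $0<3\eta<\kappa-\kappa'$. Then there is a $\lambda>1$ such that
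$$\underline u(t,a',s')\ge\lambda u(t,a,s)\qquad\text{whenever }a'\ge a-\eta\text{ and }s'\ge s+\eta.$$

*Proof.* Since $s$ is bounded, we can choose $\lambda>1$ and then $\zeta\in(0,\eta/2)$ such that, whenever $|t-t'|\le\zeta$ and $s'\ge s+\eta/2$,
$$R(x')\ge\lambda R(x)\quad\text{and}\quad\rho(t)\le\lambda^{1/3}\rho(t').$$
Suppose the conclusion fails at some pair. For all small $\varepsilon>0$, that pair lies in the compact set
$$\mathcal Z_\varepsilon=\{(x,x')\in\Omega\times\Omega':\ \underline u(x')+\varepsilon\le\lambda u(x)\}.$$
For $\gamma>0$, let $(x,x')$ minimize over $\mathcal Z_\varepsilon$ the function
$$\Phi=\gamma\ln\big(e^{(a-a'-\eta)/\gamma}+e^{(s-s'+\eta)/\gamma}\big)+\frac{(t-t')^2}{\gamma}-\gamma t.$$
At the violating pair, $\Phi\le\gamma(\ln2-1)<0$. So the minimizer satisfies
$$\max\{a-a'-\eta,\ s-s'+\eta\}+(t-t')^2/\gamma\le\gamma\theta.$$
The domains are bounded. We can therefore fix $\gamma$, independently of $\varepsilon$, so small that this forces
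$$|t-t'|\le\zeta,\qquad a\le a'+3\eta/2,\qquad s'\ge s+\eta/2.$$

From $a'\le\kappa't'$ we get $a\le\kappa t-\eta$. Since $u(x)>0$, property (a) then gives $\theta-t\ge\eta$, so $t'<\theta$. Put $\nu=(\Phi_a,\Phi_s)=-(\Phi_{a'},\Phi_{s'})$, which is a probability vector.

Apply (b) to $\Phi(\cdot,x')$ with $\ell=(\underline u(x')+\varepsilon)/\lambda$. This gives
$$\frac{2(t-t')}{\gamma}-\gamma+\sigma\Big(\rho(t)\Big(\frac{\underline u(x')+\varepsilon}{\lambda},\,u(x)\Big),\nu\Big)\ge0.\tag{13}$$
Apply Lemma 3(2) to $-\Phi(x,\cdot)$, with the level $\lambda u(x)-\varepsilon<R(x')$ and the factor $\lambda^{1/3}$. By the monotonicity of $\sigma$, this gives
$$\frac{2(t-t')}{\gamma}+\sigma\Big(\lambda^{1/3}\rho(t)\Big(\frac{\underline u(x')}{\lambda},\,u(x)-\frac\varepsilon\lambda\Big),\nu\Big)\le0.\tag{14}$$
So the speed in (13) exceeds the speed in (14) by at least $\gamma$.

Let $\varepsilon\to0$ along a sequence on which $\nu\to\nu^*$ and $\rho(t)(\underline u(x')/\lambda,u(x))\to w^*$. By Lemma 2(1), the speed in (13) has upper limit at most $\sigma(w^*,\nu^*)$. The prize vector in (14) is nonnegative and tends to $\lambda^{1/3}w^*$, so it is eventually at least $w^*$. Hence the speed in (14) has lower limit at least $\sigma(w^*,\nu^*)$. This contradicts $\gamma>0$. $\square$

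**Lemma 6** (Coupling). Let two large-DAO sequences share $N,T,\delta$. Suppose that $(\kappa,s_0)$ satisfies (H), that $\kappa'<\kappa$, and that $s_0'>s_0$. Then, for any equilibria, $\pi(1-\pi')$ decays exponentially in $N$.

*Proof.* Take $0<3\eta<\min\{\kappa-\kappa',s_0'-s_0\}$. By Lemma 4, we may apply Lemma 5 with $u=\bar u$ of the first sequence. There are then $\varepsilon_N\to0$ such that $V'(h')\ge\lambda V(h)-\varepsilon_N$ for all histories of equal date with
$$A'\ge A-\eta N,\qquad S'\ge S+\eta N.\tag{15}$$
Otherwise a convergent subsequence of violations would contradict Lemma 5.

Condition (15) is preserved when the same outcome $(1,y)$ is added to both histories. So Lemma 1(2) shows that, under (15), any two equilibrium bids satisfy $b'\ge b-C_\lambda\varepsilon_N$.

Run the two games independently, and stop when (15) fails or either game ends. Until then, $A'-A$ and $S'-S$ have bounded increments and conditional drifts at least $-O(\varepsilon_N)$. For (15) to fail, one of them must fall by $\eta N$ within $T=O(N)$ steps. By Azuma's inequality, this has exponentially small probability.

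If (15) still holds when the first game forks, then $A'\ge\kappa(N+\tau)-\eta N\ge\kappa'(N+\tau)$, so the second game forks too. Thus the event that only the first game forks is exponentially unlikely. By independence, its probability is $\pi(1-\pi')$. $\square$

*Completion of the proof.* Suppose $\kappa<\kappa^*(s_0)$. Then some viable pair $(\hat\kappa,\hat s)$ has $\hat\kappa>\kappa$ and $\hat s<s_0$. Since (H) is an open condition, we can choose $\kappa_1\in(\kappa,\hat\kappa)$ and $s_1\in(\hat s,s_0)$ satisfying (H). Take any equilibria of the games with threshold $\kappa_1$ and initial treasury $s_1N$.

Lemma 5 gives $\underline u(1,0,s_1)>0$ for these games. Redemption values are bounded, so their fork probabilities are eventually bounded away from zero. Lemma 6, with these games as the first sequence, shows that $1-\pi$ decays exponentially.

Now suppose $\kappa>\kappa^*(s_0+)$. Choose $\kappa_2<\kappa$ and $s_0<s_2<s_3$ such that $\kappa_2>\kappa^*(s_3)$ and $(\kappa_2,s_2)$ satisfies (H). This pair is not viable, so Lemma 4 gives $\bar u(1,0,s_2)=0$ for the corresponding games.

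Since $s_2>0$, discounted redemption values in these games are bounded away from zero. Their fork probabilities therefore tend to zero. Lemma 6, with these games as the second sequence, shows that $\pi$ decays exponentially. $\square$

### A.5 Proof of Proposition 3

*Proof of (4).* For $w=(0,b)$ and $\nu=(1,0)$, recursion (1) at integers $q$ reads
$$\Pi_{j+1}(q)=\Pi_j(q)+G\big(b\,\Pi_j(q-1)\big)\big(\Pi_j(q-1)-\Pi_j(q)\big).\tag{16}$$
Let $M_j=\sum_{q\ge1}\Pi_j(q)$. By (6), $M_j=d_j+O(\sqrt j)$. Summing (16) shows that $M_{j+1}-M_j$ is an upper Riemann sum for $\int_0^1G(by)\,dy$. This gives the lower bound, for every $b>0$.

For the upper bound, let $j\ge1$ and choose $q$ with $\Pi_{j-1}(q-1)\ge1/2>\Pi_{j-1}(q)$. By (16),
$$\tfrac12G(b/2)\le\Pi_j(q)\le\tfrac12\big(1+G(b)\big).$$
The terms of the Riemann sum beyond $q$ have total weight $\Pi_j(q)$ and height at most $G(b\Pi_j(q))$. Hence
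$$M_{j+1}-M_j\le G(b)-\tfrac12G(b/2)\Big[G(b)-G\big(\tfrac b2(1+G(b))\big)\Big].$$
The right side is continuous in $b$, and it is less than $G(b)$ for $0<b<\bar v$. Apply this bound at $\lambda b$, use Lemma 2(3), and let $\lambda\downarrow1$.

*Proof of (5).* Fix $\lambda>1$ with $\lambda b<\bar v$. Put
$$p=G(\lambda b),\qquad L=1+\frac{\ln(n+1)}{|\ln(1-p)|},\qquad g(i)=\frac1{1+(1-p)^i}\quad(i\in\mathbb R).$$
With $y=g(i+L)$, direct calculation gives
$$g(i+1)-g(i)=p\,g(i+1)\big(1-g(i)\big),\qquad y-g(i)\le y\big(1-g(i)\big),$$
$$g(i+1)=\frac{y}{n+1-ny}\ge y^{n+1}.$$
The last inequality follows from the AM–GM inequality. Together these give $g(i)+py^n(y-g(i))\le g(i+1)$.

Choose $i_0$ with $\lambda g(i_0)\ge1$. The bound $\Pi_j(q)\le\lambda g(j-Lq+i_0)$ holds when $q\le0$ or $j=0$. Since $G(\lambda by)=py^n$, induction in (16) extends it to all $j$ and $q$. Thus $\limsup_j d_j/j\le1/L$. Lemma 2(3) and continuity in $\lambda$ and $b$ give (5).

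*Lower bound in (3).* Choose $s'<s_0$ with $b\le cs'/(\theta\rho(\theta))$. Put $\sigma'=\sigma_0(b)\in(0,1]$ and $\kappa=(1-1/\theta)\sigma'$. We check that
$$u=b\,\mathbf 1\{a\ge\sigma'(t-1)\}$$
is a fork profile for $(\kappa,s')$.

We have $u\le R$. Where $u>0$, we also have $a+\theta-t\ge\sigma'(\theta-1)=\kappa\theta$. So (a) holds.

At a point tested in (b), a short move in the direction $(1,\sigma',0)$ stays in $\{u\ge\ell\}$. Hence $\varphi_t+\nu_1\sigma'\ge0$. By Lemma 2(1), the speed in (2) is at least $\nu_1\sigma_0(b)$. So (b) holds, and $(\kappa,s')$ is viable.

*Upper bound in (3).* Let $u$ be a fork profile for $(\kappa,s_0)$ with $u(1,0,s_0)>0$. Suppose that $\sigma_0(w_+)<\sigma'<\kappa\theta/(\theta-1)$.

For small $\ell>0$, minimize $\varphi=a-\sigma'(t-1)$ over $\{u\ge\ell\}$. The minimum is at most zero, so $a\le\sigma'(t-1)<\kappa t$ at the minimizer. Since $\rho u\le cs/t\le w_+$ on $\Omega$, property (b) gives
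$$\sigma'\le\sigma\big((\rho(\theta)\ell,w_+),(1,0)\big).$$
Letting $\ell\downarrow0$ contradicts upper semicontinuity.

Thus viability of $(\kappa,s_0)$ implies $\kappa\le(1-1/\theta)\sigma_0(w_+)$. The right side is nondecreasing and right-continuous in $s_0$, so it also bounds $\kappa^*(s_0+)$. $\square$
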